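# The extension complexity of the single-item lot-sizing polytope with continuous start-up costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how large an exact formulation of single-item lot-sizing with continuous start-up costs must be. For $p$ periods and uniform capacity, the convex hull of the feasible solutions has worst-case extension complexity $\Theta(p^3)$. If the demands are multiples of $1/B$ times the capacity, the order is $\Theta(p^2\min\{p,B\})$. If the capacities take a fixed number $m$ of values, it is $\Theta(p^{m+2})$. The same results hold for the standard discrete start-up. The upper bounds come from dynamic programming, and our contribution is the lower bounds. They remain true for formulations that are exact only for nonnegative costs, and for formulations built from arbitrary convex constraints of bounded dimension, such as second-order cone programs. They follow from a general theorem on the integer solutions of a system of linear equations.

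**Keywords** Lot-sizing · Continuous start-up · Extended formulations · Polyhedral combinatorics

## 1 Introduction

A machine with a single speed, such as a water pump, can deliver part of its capacity in a period only by stopping before the period ends. It must then be restarted if it is needed in the next period. This gives the *continuous start-up* of Toledo et al. (2008), which is charged whenever a productive period follows a period that is not saturated.

Let $T=\{1,\dots,p\}$. Period $t$ has demand $d_t\ge0$ and capacity $c_t>0$. Its production, set-up and start-up variables are $x_t$, $y_t$ and $a_t$. We write $x_{1t}=x_1+\dots+x_t$, and similarly $d_{1t}$, with $d_{10}=0$. The feasible solutions are given by

$$0\le x_t\le c_ty_t\qquad t\in T,\tag{1a}$$
$$a_1=y_1,\tag{1b}$$
$$a_{t+1}\ge y_{t+1}-x_t/c_t\qquad t\in T\setminus\{p\},\tag{1c}$$
$$x_{1t}\ge d_{1t}\qquad t\in T,\tag{1d}$$
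$$y_t,a_t\in\{0,1\}\qquad t\in T.\tag{1e}$$

Their convex hull is denoted by $P$. The capacity is *uniform* if $c_t=1$ for all $t$. In the *discrete* start-up model (van Hoesel et al. 1994; Constantino 1996), the term $x_t/c_t$ in (1c) is replaced by $y_t$. All our statements about $P$ hold for both models.

Escalante et al. (2015) studied $P$ for continuous start-ups and uniform capacity. They gave facets for general demands, and a complete description for demands that force production in every period. For general demands, the usual alternative to such a description is an extended formulation, that is, a system with additional variables that projects onto $P$ (Pochet and Wolsey 2006). The least number of inequalities in a linear system of this kind is the *extension complexity* of $P$.

Dynamic programming yields extended formulations (Eppen and Martin 1987). For uniform capacity without start-ups, the structure found by Florian and Klein (1971) gives one of size $O(p^3)$ (Pochet and Wolsey 1993), and the same approach handles start-ups. Cubic formulations are too large for long horizons, so one would like to know whether a different choice of variables can do better.

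We prove that with start-ups it cannot. The largest extension complexity of $P$ over instances with $p$ periods is as follows.

| Instances | Worst-case extension complexity |
|---|---|
| Uniform capacity | $\Theta(p^3)$ |
| Uniform capacity, demands in $\frac1B\mathbb Z$ | $\Theta(p^2\min\{p,B\})$ |
| At most $m$ distinct capacities, $m$ fixed | $\Theta(p^{m+2})$ |

Thus each additional capacity value costs exactly one factor of $p$. The lower bounds apply to a wider class of formulations, which we now define.

**Definition 1** A *formulation of width $k$ and size $r$* of a set $R$ is a representation
$$R=\{\pi(\xi):\ \xi\in L,\ A_\nu(\xi)\in K_\nu\text{ for }\nu=1,\dots,r\},$$
where $L$ is a finite-dimensional affine space, the maps $\pi$ and $A_\nu$ are affine, and each $K_\nu\subseteq\mathbb R^k$ is convex. It is *exact for nonnegative costs* if $P\subseteq R$ and every nonnegative linear objective has the same minimum over $R$ as over $P$.

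Variables and equations are not counted, and the formulation may depend on the instance in any way. Linear formulations have width 1. Second-order cone constraints split into constraints of width 3, with size linear in their total dimension. Exponential cones and linear matrix inequalities of bounded order are also covered. Our lower bounds hold for every fixed width.

We are not aware of any published superlinear lower bound for $P$ with uniform capacity, in either start-up model. Fooling sets cannot give a cubic bound, since they yield at most $(\dim P+1)^2=O(p^2)$ (Fiorini et al. 2013). The superpolynomial bound for knapsack polytopes of Pokutta and Van Vyve (2013) uses an unbounded number of distinct weights. A near-cubic bound was recently obtained for the spanning tree polytope of the complete graph (arXiv:2612.14834), whose dimension is quadratic in the number of nodes.

Our proof is a covering argument in the tradition of Yannakakis (1991). Its extension to nonlinear constraints uses an idea of Fawzi (2019), Averkov (2019) and Saunderson (2020). The main new ingredients are a random family of valid inequalities that forces the exact exponent, and a face of $P$ to which this family applies.

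The paper proceeds as follows. Section 2 gives the upper bounds. In Sect. 3 we prove a general lower bound, which is independent of lot-sizing. In Sect. 4 we construct the hard instances and prove the main result, Theorem 4. Section 5 lists open problems, and the Appendix works out a small instance.

## 2 A formulation of $P$ for general demands

This section uses standard ideas and is included to show that the lower bounds are tight. Dynamic programs over similar sets of cumulative production levels appear in Koca et al. (2014), Mehiri et al. (2026) and Papadopoulos (2026).

Let $\bar c_1,\dots,\bar c_m$ be the distinct capacities, and define
$$\mathcal X=\Big\{d_{1s}+\sum_{i=1}^m n_i\bar c_i:\ 0\le s\le p,\ n_i\in\mathbb Z,\ |n_i|\le p\Big\}\cap\Big[0,\sum_{t\in T}c_t\Big].$$
The next proof follows that of Theorem 6 in Escalante et al. (2015).

**Lemma 1** *Every extreme point of $P$ satisfies $x_{1t}\in\mathcal X$ for all $t\in T$.*

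*Proof* Call a period $i$ *partial* if $0<x_i<c_i$. Let $i$ be partial, and let $i'$ be the next partial period, or $p+1$ if there is none. Some $s\in\{i,\dots,i'-1\}$ satisfies $x_{1s}=d_{1s}$. Otherwise we could change $x_i$ slightly in both directions, compensating in $x_{i'}$ if $i'\le p$, and remain feasible.

For $i\le t<i'$, the difference $x_{1t}-x_{1s}$ is therefore, up to sign, a sum of at most $p$ capacities. If no partial period is at most $t$, the same holds with $s=0$. □

**Theorem 1** *If $P$ is nonempty, it has a linear formulation with $O(p|\mathcal X|)$ inequalities. This is $O(p^{m+2})$ for fixed $m$. It is $O(p^2\min\{p,B\})$ for uniform capacity and demands in $\frac1B\mathbb Z$.*

*Proof* We build an acyclic network with source $(0,0,0)$ and nodes $(t,X,\sigma)$, where $t\in T$, $X\in\mathcal X$, $X\ge d_{1t}$ and $\sigma\in\{0,1\}$. We call $X$ the level of the node. The value $\sigma=1$ means that period $t+1$ needs no start-up. Put $\sigma^*=0$ in the continuous model and $\sigma^*=1$ in the discrete one.

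From $(t-1,X,\sigma)$ we allow each binary pair $(y_t,a_t)$ with $a_t\ge y_t-\sigma$, subject to (1b). If $y_t=0$, we move to $(t,X,0)$. If $y_t=1$, we move to $(t,X+c_t,1)$ or to any $(t,X',\sigma^*)$ with $X\le X'\le X+c_t$. Moves to nonexistent nodes are omitted.

The moves of the last kind need only $O(|\mathcal X|)$ arcs per period. Divide $\mathcal X$ into cells according to $\lfloor X/c_t\rfloor$, and add two copies of $\mathcal X$. Join consecutive elements of each cell upwards in the first copy and downwards in the second. From $(t-1,X,\sigma)$, enter the first copy at $X$, or enter the second copy at the largest element of the next cell that is at most $X+c_t$, if there is one. Each copy of $X'$ has an arc to $(t,X',\sigma^*)$.

An arc of period $t$ contributes its change of level to $x_t$, and the first arc of a move carries $(y_t,a_t)$. Every path from the source to layer $p$ then gives a feasible solution. By Lemma 1, every extreme point arises in this way. Hence $P$ is a linear image of the unit flow polytope of the network, which needs one inequality per arc.

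Finally, $|\mathcal X|\le(p+1)(2p+1)^m$. In the last case of the statement we also have $|\mathcal X|\le pB+1$. □

## 3 Polytopes associated with linear equations

Let $V\subseteq\mathbb Z^M$ be finite. For $v\in V$, let $\chi(v)=(e_{v_1},\dots,e_{v_M})$, where the $i$-th unit vector is indexed by the values that the $i$-th coordinate takes on $V$. Define
$$Q(V)=\operatorname{conv}\{\chi(v):v\in V\}.$$
Every function of the form $f(v)=\sum_i f_i(v_i)$ is linear in $\chi(v)$. Listing the vertices gives a linear formulation of $Q(V)$ of size $|V|$. We show that this is optimal up to a constant factor under the following condition.

**Definition 2** A linear subspace $E\subseteq\mathbb R^M$ is *intersecting* if any two nonzero vectors of $E$ have a common nonzero coordinate.

The name comes from coding theory (Cohen and Lempel 1985), and the same condition occurs in phase retrieval (Balan et al. 2006). An example is the plane $v_1+v_2=v_3$.

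### 3.1 Basic properties

For a convex set $K\subseteq\mathbb R^k$ and $W\subseteq K$, let $\operatorname{face}(W)$ be the smallest face of $K$ containing $W$, with $\operatorname{face}(\emptyset)=\emptyset$. We use two standard facts (Rockafellar 1970, Sect. 18). Each point of $K$ lies in the relative interior of the smallest face containing it. A face properly contained in another has smaller dimension.

The first lemma is the observation on faces that underlies the bounds of Averkov (2019) and Saunderson (2020).

**Lemma 2** *Consider a formulation of $Q(V)$ of size $r\ge1$. For each $v\in V$, fix a feasible $\xi_v$ with $\pi(\xi_v)=\chi(v)$. Let $f$ be affine in $\chi(v)$ and nonnegative on $V$, and let $Z=\{v\in V:f(v)=0\}$. If $f(v)>0$, then for some $\nu$,*
$$A_\nu(\xi_v)\notin\operatorname{face}\{A_\nu(\xi_w):w\in Z\}.\tag{2}$$

*Proof* This is clear if $Z=\emptyset$. Otherwise let $\bar\xi$ be the average of the points $\xi_w$, $w\in Z$. The face in (2) is the smallest face of $K_\nu$ containing $A_\nu(\bar\xi)$, so this point lies in its relative interior.

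If (2) fails for every $\nu$, then $\bar\xi+\tau(\bar\xi-\xi_v)$ is feasible for small $\tau>0$. At its projection, $f$ takes the value $-\tau f(v)<0$. This is impossible, since $f$ is nonnegative on $Q(V)$. □

The second lemma is a sampling bound in the spirit of Clarkson (1995). It requires only pairwise independence.

**Lemma 3** *Let $K\subseteq\mathbb R^k$ be convex, let $\kappa=k+1$, and let $(W_\alpha)_{\alpha\in I}$ be a finite family of subsets of $K$. For $Y\subseteq I$, put*
$$N(Y)=\Big|\Big\{\alpha\in I:\ W_\alpha\not\subseteq\operatorname{face}\Big(\bigcup_{\alpha'\in Y}W_{\alpha'}\Big)\Big\}\Big|.$$
*Let $Y^1,\dots,Y^{M+1}$ be independent random subsets of $I$. Suppose that, for each $h$, the events $\{\alpha\notin Y^h\}$ are pairwise independent and have probability $1/(2\kappa)$. Then*
$$\mathbb E\big[N(Y^1\cup\dots\cup Y^{M+1})^M\big]\le\mu,$$
*where $\mu$ depends only on $k$ and $M$.*

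*Proof* Every subfamily has at most $\kappa$ members that generate the same face as the whole subfamily. Indeed, we can add members one at a time, each enlarging the face, and the dimension can increase at most $k+1$ times. Hence there are disjoint sets $I_1,I_2,\dots\subseteq I$, possibly empty and of size at most $\kappa$, such that $I_i$ generates the same face as $I\setminus(I_1\cup\dots\cup I_{i-1})$.

Let $s\ge1$ be an integer, and suppose that $N(Y^h)>\kappa s$. For each $i\le s$, some index counted by $N(Y^h)$ lies outside $I_1\cup\dots\cup I_{i-1}$. Its set is contained in the face generated by $I_i$, so $I_i\not\subseteq Y^h$. Thus $Y^h$ misses at least $s$ elements of $I_1\cup\dots\cup I_s$.

The number of missed elements has mean and variance at most $s/2$. By Chebyshev's inequality,
$$\Pr[N(Y^h)>\kappa s]\le 2/s.$$

Let $N=N(Y^1\cup\dots\cup Y^{M+1})$. Since $N\le N(Y^h)$ for all $h$, independence gives $\Pr[N>\kappa s]\le(2/s)^{M+1}$. Therefore
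$$\mathbb E[N^M]\le\kappa^M\,\mathbb E\big[\lceil N/\kappa\rceil^M\big]\le\kappa^M\Big(1+\sum_{s\ge1}\big((s+1)^M-s^M\big)(2/s)^{M+1}\Big).$$
The terms of the series are $O(s^{-2})$, so it converges. □

### 3.2 A random family of valid inequalities

Fix $k$ and a rational intersecting subspace $E\subseteq\mathbb R^M$ on which no coordinate vanishes identically. Let $V\subseteq E\cap\mathbb Z^M$ be finite.

Call $J\subseteq\{1,\dots,M\}$ *determining* if the only vector of $E$ that vanishes on $J$ is zero. Since $E$ is intersecting, two non-determining sets cannot cover $\{1,\dots,M\}$.

On $E$, every coordinate is a rational combination of the coordinates in a determining set. So there are positive integers $\Delta$ and $\Lambda$, depending only on $E$, such that for every determining $J$ and every $j$ there are integers $\lambda_i$ with
$$\Delta\varphi_j=\sum_{i\in J}\lambda_i\varphi_i\quad\text{for all }\varphi\in E,\qquad \sum_{i\in J}|\lambda_i|\le\Lambda.\tag{3}$$
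Put $\delta=1/(4(k+1))$ and $\eta=\delta/\Lambda$. Let $\|\cdot\|$ denote the distance from a real number to the nearest integer.

For $j\in\{1,\dots,M\}$ and $h\in\{1,\dots,M+1\}$, choose $\ell^{jh}$ uniformly in $[0,1)$. Choose $b^{jh}\in E$ uniformly in the parallelepiped spanned by a fixed basis of the lattice $E\cap\mathbb Z^M$. All choices are independent. We refer to $j$ as a *color*.

The maps $v\mapsto\ell^{jh}v+b^{jh}$ randomize the coordinates modulo 1 while preserving the equations of $E$. Almost linear hashing plays a similar role in Baran et al. (2008).

**Definition 3** Coordinate $i$ of $v$ *has color $j$* if $\|\ell^{jh}v_i+b^{jh}_i\|>\eta$ for some $h$. A coordinate may have several colors or none. Let
$$X_j=\{v\in V:\text{no coordinate of }v\text{ has color }j\},$$
$$Y_j=\{\alpha\in\mathbb Z:\ \|\Delta(\ell^{jh}\alpha+b^{jh}_j)\|>\delta\text{ for some }h\},$$
and define
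$$f(v)=1-|\{j:v_j\in Y_j\}|+M\,|\{i:\text{coordinate }i\text{ of }v\text{ has at least two colors}\}|.\tag{4}$$

The colors of coordinate $i$ depend on $v$ only through $v_i$. Hence $f$ is affine in $\chi(v)$.

**Proposition 1** *For every outcome of the random choices and every $v\in V$:*

*(i) $f(v)\ge0$;*

*(ii) $f(v)=1$ if $v\in X_j$ for all $j$;*

*(iii) $f(v)=0$ if, for some $j$, we have $v_j\in Y_j$ and $v\in X_{j'}$ for all $j'\ne j$.*

*Proof* Let $J_j$ be the set of coordinates of $v$ that do not have color $j$. If $J_j$ is determining, apply (3) to $\varphi=\ell^{jh}v+b^{jh}\in E$. This gives $\|\Delta\varphi_j\|\le\Lambda\eta=\delta$ for every $h$. Consequently,
$$v_j\in Y_j\ \Longrightarrow\ J_j\text{ is not determining}.\tag{5}$$

If at most one $j$ satisfies $v_j\in Y_j$, then $f(v)\ge0$. If two indices $j\ne j'$ do, then by (5) the sets $J_j$ and $J_{j'}$ do not cover all coordinates. Some coordinate has both colors, so $f(v)\ge1-M+M>0$. This proves (i).

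If $v\in X_j$, then $J_j$ contains all coordinates, and (5) gives $v_j\notin Y_j$. In both (ii) and (iii), no coordinate has two colors. The stated values now follow from (4). □

### 3.3 Bounding the size of a formulation of $Q(V)$

The idea of the next proof is as follows. In expectation, a constant fraction of $V$ satisfies (ii), and each such point needs a constraint that separates it from the zeros of $f$ in the sense of (2). One constraint can do this for only a constant number of these points, again in expectation.

**Theorem 2** *Let $E\subseteq\mathbb R^M$ be a rational intersecting subspace, and let $k\ge1$. There is a constant $\theta=\theta(E,k)>0$ with the following property. If a finite set $V\subseteq\mathbb Z^M$ with $|V|\ge2$ lies in a translate of $E$, then every formulation of $Q(V)$ of width $k$ has size at least $\theta|V|$.*

*Proof* Subtract a point of $V$ from all its points, and delete the coordinates that vanish on $E$. We are then in the setting of Sect. 3.2. Fix a formulation of size $r$ and points $\xi_v$ as in Lemma 2. We have $r\ge1$, because $Q(V)$ is not an affine space. Now make the random choices, and put $X=X_1\cap\dots\cap X_M$.

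For each $v\in V$, the vector $\ell^{jh}v+b^{jh}$ is uniform on $E$ modulo $E\cap\mathbb Z^M$. The probability that all its coordinates are within $\eta$ of integers is therefore a number $\omega>0$ that depends only on $E$ and $k$. Hence
$$\mathbb E|X|=\omega^{M(M+1)}|V|.\tag{6}$$

Fix a constraint $\nu$ and a color $j$. For each value $\alpha$ of the $j$-th coordinate on $V$, let
$$W_\alpha=\{A_\nu(\xi_v):\ v\in V,\ v_j=\alpha,\ v\in X_{j'}\text{ for all }j'\ne j\}.$$
Let $N_{\nu j}$ be the number of values $\alpha$ with $W_\alpha\not\subseteq\operatorname{face}(\bigcup_{\alpha'\in Y_j}W_{\alpha'})$.

The sets $W_\alpha$ depend only on the choices for the colors other than $j$, and we condition on those choices. Each $b_j^{jh}$ is uniform modulo 1, because some basis vector has a nonzero $j$-th coordinate. For distinct integers $\alpha,\alpha'$, the number $\Delta\ell^{jh}(\alpha-\alpha')$ is uniform modulo 1 and independent of $b^{jh}$. So for fixed $h$, the numbers $\Delta(\ell^{jh}\alpha+b_j^{jh})$ are pairwise independent and uniform modulo 1. Each is within $\delta$ of an integer with probability $2\delta=1/(2(k+1))$. Lemma 3 applies and gives
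$$\mathbb E[N_{\nu j}^M]\le\mu.\tag{7}$$

Let $Z$ be the zero set of $f$ in $V$, and let $v\in X$. By Proposition 1(i)–(ii) and Lemma 2, some constraint $\nu$ satisfies (2). For this $\nu$ and any $j$, Proposition 1(iii) gives
$$\bigcup_{\alpha'\in Y_j}W_{\alpha'}\subseteq\{A_\nu(\xi_w):w\in Z\}.$$
Since $A_\nu(\xi_v)\in W_{v_j}$, the value $v_j$ is counted by $N_{\nu j}$. This holds for every $j$, so at most $\prod_jN_{\nu j}$ points of $X$ satisfy (2) for a given $\nu$. By the inequality of arithmetic and geometric means,
$$|X|\le\sum_{\nu=1}^r\prod_{j=1}^MN_{\nu j}\le\sum_{\nu=1}^r\frac1M\sum_{j=1}^MN_{\nu j}^M.$$
Taking expectations and using (6) and (7), we obtain $\omega^{M(M+1)}|V|\le r\mu$. □

*Remark 1* The conclusion fails for every rational subspace $E$ that is not intersecting. Let $d=\dim E$ and $V=E\cap\mathbb Z^M\cap[-n,n]^M$, so that $|V|=\Theta(n^d)$. There is a partition $J,J'$ of the coordinates such that the subspaces $E_J,E_{J'}$ of vectors of $E$ supported on $J$ and on $J'$ are both nonzero. The projections of $V$ onto $J$ and onto $J'$ then have $O(n^{d-1})$ points each.

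Each class of $V$ modulo $E_J+E_{J'}$ is the product of its two projections, and different classes have disjoint projections. Put a probability distribution on each projection of $V$, and require the two distributions to give equal mass to each class. This is a linear formulation of $Q(V)$ of size $O(n^{d-1})$.

## 4 The polytope $P$ for a particular family of demands

We now construct a face of $P$ that projects onto a polytope $Q(V)$ with $|V|=\Omega(p^{m+2})$. The coordinates of $V$ record the times at which the machine starts and stops. The stock enforces the equations between them.

### 4.1 An intersecting subspace

Fix $m\ge1$. We use $M=2m+4$ coordinates, named $u_1,u_2,u_3,z_1,\dots,z_{2m+1}$. Let
$$G_1=\{1,\dots,m\},\qquad G_2=\{m+1,\dots,2m\},\qquad G_3=\{2m+1\},$$
and write $S_g=\sum_{l\in G_g}z_l$.

**Lemma 4** *There are nonnegative integers $\gamma_{il}$, for $2\le i\le m$ and $1\le l\le2m+1$, such that for every $\Gamma>0$ the equations*
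$$u_2=u_1+\Gamma S_1,\qquad u_3=-u_2+\Gamma S_2,\qquad 2u_1=-u_3+\Gamma S_3,\tag{8a}$$
$$\sum_l\gamma_{il}z_l=0\qquad i=2,\dots,m\tag{8b}$$
*define an intersecting subspace $E$ of dimension at least $m+2$.*

*Proof* There are $m+2$ equations in $2m+4$ variables, which gives the bound on the dimension. Scaling $u$ does not change supports, so we may assume $\Gamma=1$. Let $E_0$ be the solution space of (8a). These equations determine $u$ uniquely from $z$, so $z$ is a coordinate system on $E_0$ and $\dim E_0=2m+1$.

A *relation* is a linear combination of the three equations (8a). With multipliers $\lambda_1,\lambda_2,\lambda_3$, its coefficient on $z_l$ is $\lambda_g$ for $l\in G_g$. Its coefficients on $u_1,u_2,u_3$ are
$$\lambda_1-2\lambda_3,\qquad-\lambda_1-\lambda_2,\qquad-\lambda_2-\lambda_3.$$
No two of these six linear functions of $\lambda$ are proportional.

Any two nonzero relations involve a common coordinate. Indeed, if they share no $z_l$, then one is a multiple of a single equation and the other combines the remaining two equations. The single equation contains two $u$-variables. Each remaining equation contains exactly one of these two, and they contain different ones. So the two relations share a $u$-variable.

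For a set $J$ of coordinates, let $\operatorname{nul}(J)$ be the dimension of the space of relations supported on $J$. As linear forms on $E_0$, the coordinates in $J$ have rank $|J|-\operatorname{nul}(J)$. We claim that in every partition $J,J'$ of the coordinates, one part has rank at least $m+2$.

By the previous paragraph on common coordinates, we may assume $\operatorname{nul}(J')=0$. The claim is clear if $|J'|\ge m+2$, so assume $|J|\ge m+3$.

**Case 1** If $\operatorname{nul}(J)\le1$, then $J$ has rank at least $m+2$.

**Case 2** If $\operatorname{nul}(J)=2$, the coefficient functions of the coordinates in $J'$ vanish on a common plane, so they are proportional. Thus $J'$ lies within one group $G_g$ or is a single $u$-variable. Then $|J|\ge m+4$, and $J$ has rank at least $m+2$.

**Case 3** If $\operatorname{nul}(J)=3$, then $J'$ is empty, and $J$ has rank $2m+1\ge m+2$.

This proves the claim. For each $J$ of rank at least $m+2$, some choice of $m-1$ forms in $z$ completes it to rank $2m+1$. Hence the forms (8b) do so whenever a certain nonzero polynomial in $\gamma$ does not vanish. The product of these finitely many polynomials is nonzero at some nonnegative integer point, and we take this point as $\gamma$.

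Every partition then has a part that is determining for $E$. So $E$ cannot contain two nonzero vectors with disjoint supports. □

### 4.2 A face of $P$

Fix $\gamma$ as in Lemma 4, and put $\Gamma=\max\{1,\max_l\sum_i\gamma_{il}\}$. These numbers depend only on $m$. For $m=1$ there are no numbers $\gamma_{il}$, and $\Gamma=1$.

Let $n\ge1$ and $0\le q\le n$ be integers, and define
$$\beta_i=n\sum_l\gamma_{il},\qquad D_1=(\Gamma m-1)n,\qquad D_2=\Gamma mn,\qquad D_3=(\Gamma+1)n.$$
Let $B$ be an integer with
$$B>2q,\qquad B>2\beta_i\quad(i=2,\dots,m),\tag{9}$$
and put $\varepsilon=1/B$. Sums over $i$ below run from 2 to $m$.

The horizon consists of the following pieces, in this order. Their names describe the production patterns that the face will impose.

| Piece | Number of periods | Demand per period |
|---|---|---|
| Opening period | $1$ | $\varepsilon$ |
| Rising block 0 | $q$ | $2\varepsilon$ |
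| Full period | $1$ | $1-2q\varepsilon$ |
| Falling blocks $l\in G_1$ | $2n\Gamma$ each | $0$ |
| Idle periods | $D_1$ | $1$ |
| Rising block 1 | $4n$ | $1,0,1,0,\dots$ |
| Falling blocks $l\in G_2$ | $2n\Gamma$ each | $0$ |
| Idle periods | $D_2$ | $1$ |
| Rising block 2 | $4n$ | $1,0,1,0,\dots$ |
| Falling block $l\in G_3$ | $2n\Gamma$ | $0$ |
| Idle periods | $D_3$ | $1$ |
| Idle period | $1$ | $2q\varepsilon+\sum_i\beta_i\varepsilon^i$ |
| Rising block 3 | $2q$ | $1-\varepsilon$ |
| Closing period | $1$ | $1$ |

Between consecutive pieces, including consecutive falling blocks, we insert one or more idle periods with zero demand.

Falling block $l$ consists of $2n$ consecutive *batches* of $\Gamma$ periods. In each batch, $\gamma_{il}$ periods have capacity $1+\varepsilon^i$, for $i=2,\dots,m$. All other periods of the horizon have capacity 1. There are thus at most $m$ distinct capacities. By (9), all demands lie in $[0,1]$.

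Let $V$ be the set of integer vectors $(u,z)$ with $0\le u_1\le q$ and $0\le u_2,u_3,z_l\le2n$ that satisfy
$$u_2=u_1+\Gamma S_1-D_1,\tag{10a}$$
$$u_3=2n-u_2+\Gamma S_2-D_2,\tag{10b}$$
$$2u_1=2n-u_3+\Gamma S_3-D_3,\tag{10c}$$
$$\sum_l\gamma_{il}z_l=\beta_i\qquad i=2,\dots,m.\tag{10d}$$
The point $v^0=(0,n,n,\dots,n)$ belongs to $V$, and (10a)–(10d) define the affine space $v^0+E$.

**Theorem 3** *For this instance there are an affine subspace $\mathcal A\subseteq\mathbb R^{3p}$ and an affine map $\psi$ such that $\psi(R\cap\mathcal A)=Q(V)$ whenever $P\subseteq R\subseteq P+\mathbb R_+^{3p}$.*

*Proof* We impose equations in succession. Each is the equality case of an inequality that holds for all feasible solutions satisfying the earlier equations. A face of $P$ is the convex hull of the feasible solutions in it, so each step gives a face. The *stock* after period $t$ is $x_{1t}-d_{1t}$.

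**Step 1: production patterns.** We impose the following equations.

(a) $x_t=c_ty_t$ for $1<t<p$.

(b) $y_t=a_t=0$ in idle periods, and $y_t=1$ in the full period.

(c) $a_t=0$ in every period of a falling block except the first.

(d) $a_t=y_t-y_{t-1}$ in rising blocks, in the full period, in the first period of each falling block, and in every period of a batch except the first.

Period 2 is idle, so (d) concerns only periods $t\ge3$. Given (a), it is the equality case of the start-up constraint in either model.

In a feasible solution on this face, $y$ is nondecreasing in each rising block. Let $j_g$ be the number of periods with $y_t=0$ in rising block $g$. In each falling block, $y$ is nonincreasing and constant on batches. Let $z_l$ be the number of batches with $y_t=1$ in falling block $l$. The numbers $j_g$ and $z_l$ are affine functions of $y$.

**Step 2: rising block 0.** The stock after period 1 must cover the first $j_0$ demands of this block, so $x_1-\varepsilon\ge2\varepsilon j_0$. We impose equality and put $u_1=q-j_0$. The block then ends with stock $u_1(1-2\varepsilon)$. After the full period, the stock is
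$$u_1+2(q-u_1)\varepsilon.$$
Thus $u_1$ is recorded in both the integer part and the fractional part of the stock.

**Step 3: rising blocks 1 and 2.** Define the integer $u_2$ by (10a). It is an affine function of $y$. The stock on entering rising block 1 is $u_2+\rho_1$, where
$$\rho_1=2(q-u_1)\varepsilon+\sum_i\varepsilon^i\sum_{l\in G_1}\gamma_{il}z_l.$$
By (9), each power of $\varepsilon$ has an integer coefficient between $0$ and $B-1$. Hence $0\le\rho_1<1$.

The first $j_1$ periods of the block have total demand $\lceil j_1/2\rceil$. So $\lceil j_1/2\rceil\le u_2$, which gives the valid inequality $j_1\le2u_2$. We impose equality. Then $0\le u_2\le2n$, and the block ends with stock
$$u_2+\rho_1+(4n-2u_2)-2n=2n-u_2+\rho_1.$$

Define $u_3$ by (10b). The stock on entering rising block 2 is $u_3+\rho_2$, where $\rho_2\in[0,1)$ is defined like $\rho_1$ with $G_1\cup G_2$ in place of $G_1$. The same argument lets us impose $j_2=2u_3$. Then $0\le u_3\le2n$, and the block ends with stock $2n-u_3+\rho_2$.

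**Step 4: rising block 3.** Let $H$ be the right-hand side of (10c). The stock on entering this block is
$$H-2u_1\varepsilon+\sum_i\varepsilon^i\Big(\sum_l\gamma_{il}z_l-\beta_i\Big).$$
It must be at least $(1-\varepsilon)j_3$, and we impose equality:
$$(H-j_3)+(j_3-2u_1)\varepsilon+\sum_i\varepsilon^i\Big(\sum_l\gamma_{il}z_l-\beta_i\Big)=0.\tag{11}$$

All coefficients in (11) are integers. By (9), those of the positive powers of $\varepsilon$ have absolute value less than $B$. If one of them were nonzero, clearing denominators would show that the last nonzero one is divisible by $B$, which is impossible. Hence all coefficients vanish. This gives $j_3=2u_1$, (10c) and (10d), so $(u,z)\in V$.

The block ends with stock $2(q-u_1)\varepsilon$. Finally we impose $x_{1p}=d_{1p}$, which gives $x_p=1-2(q-u_1)\varepsilon>0$.

**Step 5: the projection.** Let $\mathcal A$ be the affine space defined by all the imposed equations. We have shown that every feasible solution in $\mathcal A$ gives a point of $V$.

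Conversely, let $(u,z)\in V$. Use the patterns and quantities found above, with $y_1=a_1=y_p=a_p=1$. By (9), both $x_1=(1+2j_0)\varepsilon$ and $x_p$ lie in $(0,1]$. The start-up constraints hold by Step 1.

It remains to check the stock. Before the closing period, it can decrease only in idle periods and in the nonproductive initial parts of rising blocks. The four resulting descents end at the values $0,\rho_1,\rho_2,0$, and the final stock is zero. So (1d) holds, and we have a feasible solution in $\mathcal A$.

Since $y$ is monotone in each block, the indicator of any given value of $j_g$ or $z_l$ is a difference of two $y$-variables of that block, with a constant in place of a variable at the ends. Hence $\chi(u,z)$ is an affine function $\psi$ of the variables $y_t$, $1<t<p$. It follows that $\psi(P\cap\mathcal A)=Q(V)$.

**Step 6: the set $R$.** Let $w=(x,y,a)\in R\cap\mathcal A$, and choose $w'=(x',y',a')\in P$ with $w'\le w$. From $x_{1p}=d_{1p}\le x'_{1p}$ we get $x'=x$.

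For $1<t<p$, equation (a) gives $y'_t\ge x_t/c_t=y_t$, so $y'_t=y_t$. For each such $t$, one of (b)–(d) sets $a_t$ equal to a lower bound that $a'_t$ also satisfies. So $a'_t=a_t$.

The equations of $\mathcal A$ and the map $\psi$ involve no other variables. Thus $w'\in P\cap\mathcal A$ and $\psi(w)=\psi(w')\in Q(V)$. The reverse inclusion follows from $P\subseteq R$. □

### 4.3 Bounding the size of a formulation of $P$

**Theorem 4** *The following statements hold for both continuous and discrete start-ups.*

*(i) Fix $m,k\ge1$. For every sufficiently large $p$ there is an instance with $p$ periods, at most $m$ distinct capacities and rational data, for which every formulation of width $k$ that is exact for nonnegative costs has size $\Omega(p^{m+2})$. The implied constant depends only on $m$ and $k$.*

*(ii) Fix $k\ge1$. For every sufficiently large $p$ and every integer $B\ge1$ there is an instance with $p$ periods, uniform capacity and demands in $[0,1]\cap\frac1B\mathbb Z$, for which every such formulation has size $\Omega(p^2\min\{p,B\})$. The implied constant depends only on $k$.*

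*In both cases, the linear formulation of Theorem 1 attains the bound up to a constant factor.*

*Proof* With single separating periods, the construction has at most $\zeta n$ periods, where $\zeta$ depends only on $m$. Put $n=\lfloor p/\zeta\rfloor$, and add separating periods until the horizon has length $p$.

Suppose that $R$ has a formulation of width $k$ and size $r$ that is exact for nonnegative costs. A point outside $P+\mathbb R^{3p}_+$ can be separated from this polyhedron by a nonnegative objective, so $P\subseteq R\subseteq P+\mathbb R^{3p}_+$. Adding equations and applying an affine map change neither width nor size. By Theorem 3, $Q(V)$ has a formulation of width $k$ and size $r$.

Lemma 4 and Theorem 2 now give $r\ge\theta|V|$ whenever $|V|\ge2$, where $\theta$ depends only on $m$ and $k$. It remains to count the points of $V$.

For (i), take $q=n$ and the least $B$ satisfying (9). The lattice $E\cap\mathbb Z^M$ depends only on $m$ and has rank at least $m+2$. It therefore has $\Omega(n^{m+2})$ points in $[-n,n]^M$. By symmetry, at least half of them have $u_1\ge0$. Adding $v^0$ to these gives distinct points of $V$.

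For (ii), take $m=1$ and $q=\min\{n,\lfloor(B-1)/2\rfloor\}$. Then (9) holds, all capacities equal 1, and all demands are multiples of $1/B$. Equations (10a)–(10c) become
$$z_1=u_2-u_1,\qquad z_2=u_2+u_3-n,\qquad z_3=u_3+2u_1.\tag{12}$$
Every integer triple with $0\le u_1\le\min\{q,n/3\}$ and $|u_2-n|,|u_3-n|\le n/3$ gives $z\in[0,2n]^3$. Hence $|V|=\Omega(n^2\min\{n,B\})$. □

Taking $B=p$ in (ii) gives the cubic bound for the polytope of Escalante et al. (2015). Taking $B=1$ shows that quadratic size is necessary even when all demands are 0 or 1.

*Remark 2* The bounds also apply to the number of arcs in any acyclic shortest path model that gives the optimal value for all nonnegative costs, provided that the network does not depend on the costs and its arc lengths are linear in them. Such a model expresses $P+\mathbb R^{3p}_+$ as a linear image of a flow polytope plus $\mathbb R^{3p}_+$. This needs one inequality per arc and $3p$ further inequalities. We claim no lower bound for general algorithms.

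## 5 Conclusions and open problems

For lot-sizing with start-ups and a fixed number of capacity values, the formulation obtained from dynamic programming has the smallest possible order of size in the worst case. Neither restricting the costs to be nonnegative nor allowing convex constraints of bounded dimension reduces this order. Theorem 2 is not specific to lot-sizing, and it may apply to other dynamic programs that accumulate a few resources.

The constants in our lower bounds are very small, so the results are asymptotic. A proof with moderate constants would be needed to draw conclusions for horizons of practical length. The bounds also concern exact formulations only, and the best trade-off between size and integrality gap is not determined here.

The argument requires bounded width. It leaves open whether $P$ has a smaller semidefinite formulation with matrices of unbounded order.

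Finally, the unused capacity $p-d_{1p}$ of our uniform instances is proportional to $p$, whereas it is less than 1 in the high-demand case of Escalante et al. (2015). We do not know the exact dependence of the extension complexity on this quantity.

## Appendix: An example

Take $m=1$, $n=q=2$ and $B=5$, so that $\varepsilon=0.2$ and $(D_1,D_2,D_3)=(0,2,4)$. By (12), the choice $u=(1,3,1)$ gives $z=(2,2,3)$. The corresponding solution is shown below, without the separating periods.

| Piece | Demands | Production | Final stock |
|---|---|---|---|
| Opening period | 0.2 | 0.6 | 0.4 |
| Rising block 0 | 0.4, 0.4 | 0, 1 | 0.6 |
| Full period | 0.2 | 1 | 1.4 |
| Falling block 1 | 0, 0, 0, 0 | 1, 1, 0, 0 | 3.4 |
| Rising block 1 | 1, 0, 1, 0, 1, 0, 1, 0 | 0, 0, 0, 0, 0, 0, 1, 1 | 1.4 |
| Falling block 2 | 0, 0, 0, 0 | 1, 1, 0, 0 | 3.4 |
| Idle periods | 1, 1 | 0, 0 | 1.4 |
| Rising block 2 | 1, 0, 1, 0, 1, 0, 1, 0 | 0, 0, 1, 1, 1, 1, 1, 1 | 3.4 |
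| Falling block 3 | 0, 0, 0, 0 | 1, 1, 1, 0 | 6.4 |
| Idle periods | 1, 1, 1, 1, 0.8 | 0, 0, 0, 0, 0 | 1.6 |
| Rising block 3 | 0.8, 0.8, 0.8, 0.8 | 0, 0, 1, 1 | 0.4 |
| Closing period | 1 | 0.6 | 0 |

Rising blocks 1 and 2 read the integer parts $u_2=3$ and $u_3=1$ of the stock. The fractional part $0.4$ passes through both blocks unchanged and retains the value $u_1=1$. In rising block 3, the stock can reach zero exactly at the start-up only because its integer and fractional parts agree as required by (10c).
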